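\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\Dn}{\mathcal{D}^n}
\newcommand{\width}{\textnormal{width}}
\newcommand{\wt}{\textnormal{wt}}
\newcommand{\inp}{\textnormal{in}}
\newcommand{\outp}{\textnormal{out}}
\newcommand{\Slice}{\textnormal{RandomSlice}}
\newcommand{\Glue}{\textnormal{Glue}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Uniform Random Generation of Task Graphs\\ with a Prescribed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
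\maketitle

\begin{abstract}
  Uniform random task graphs are too narrow to separate scheduling
  heuristics. Canon, El Sayah and Héam therefore asked for a generator
  that is uniform among the task graphs with a given size, number of
  edges, length and/or width, and with unitary mass (no depth level
  reduced to one task). The width is the obstacle, because the
  classical decomposition into levels does not determine it. We show
  that the labeled directed acyclic graphs with $n$ vertices, $m$
  edges and width $w$ can be counted exactly in polynomial time, and
  generated uniformly in expected polynomial time, for all $n$, $m$
  and $w$. A second generator also imposes any length and a unitary
  mass. It is exactly uniform for all parameters. Its expected running
  time is polynomial when $m\ge\kappa n^2$ for a fixed $\kappa>0$, and
  when $m$ is left free.
\end{abstract}

\section{Introduction}

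An experimental comparison of algorithms says little unless one knows
from which distribution its instances come. The uniform distribution
is the easiest one to interpret: a statement about a typical sample is
a statement about most instances. It is only useful, however, on a set
whose typical element is interesting. The experimenter must thus be
able to fix the properties that matter and to stay uniform with
respect to everything else.

For scheduling with precedence constraints, an instance contains a
Directed Acyclic Graph (DAG). Canon, El Sayah and Héam~\cite{CEH19}
analyzed the usual ways of drawing one. Uniform DAGs have about $1.5$
tasks per level and hardly distinguish heuristics, while the other
methods have no uniformity guarantee. Their study ends by specifying
an ideal generator. It should be uniform over the DAGs with a
prescribed number of tasks, a prescribed number of edges (in the DAG
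and/or in its transitive reduction), a prescribed length and/or width,
and a unitary mass.

The length and the mass depend only on the sizes of the depth levels,
so the classical recursive method can control them. The width is of a
different nature. It is the largest number of tasks that can run
simultaneously, and these tasks need not share a level: a comb has
levels of size at most $2$ and width about $n/2$. Rejection does not
help, since a given width may have an exponentially small probability.
To our knowledge, no polynomial algorithm was known for counting, or
for uniformly generating, the DAGs of a given size and width.

This paper gives such algorithms, with the number of edges also
prescribed and with no restriction on the parameters. It then builds
the generator requested in~\cite{CEH19}, in the version that fixes
together the size, the number of edges of the DAG, the length, the
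width and a unitary mass. This generator runs in expected polynomial
time for dense DAGs, whatever their length and width.
Table~\ref{tab:results} lists the results. Two cases remain open:
polynomial time with all constraints for sparse DAGs of unbounded
length, and control of the transitive reduction.

\begin{table}[ht]
  \centering
  \begin{tabular}{llll}
    \toprule
    Prescribed properties & Expected time & Polynomial for & Result\\
    \midrule
    $n$, $m$, $w$ & $n^{O(1)}$ & all values & Theorem~\ref{th:width}\\
    $n$, $k$, $w$, unitary mass & $n^{O(1)}$ & all values
      & Theorem~\ref{th:all}(b)\\
    $n$, $m$, $k$, $w$, unitary mass & $n^{O(\rho\log\rho)}$
      & bounded $\rho$ & Theorem~\ref{th:all}(a)\\
    $n$, $m$, $k$, $w$, unitary mass & $n^{O(k)}$ & bounded $k$
      & Proposition~\ref{prop:short}\\
    \bottomrule
  \end{tabular}
  \caption{\label{tab:results}Exactly uniform generators of labeled
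    DAGs with $n$ vertices, $m$ edges, length $k$ and width $w$, where
    $\rho=n^2/m$. The first and last rows come with exact counting
    algorithms.}
\end{table}

Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:background} expresses the width as a minimum over
cuts. Section~\ref{sec:width} derives a recursion for the DAGs of a
given width. Section~\ref{sec:all} adds the length and the mass by a
different method, whose probabilistic analysis is in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Uniform Generation of DAGs}

Labeled DAGs were counted by Robinson~\cite{Rob73} and
Stanley~\cite{Sta73}, and Gessel~\cite{Ges96} refined the count by
sources and sinks. A Markov chain for generating them appears
in~\cite{MDB01}. Kuipers and Moffa~\cite{KM15} turn Robinson's
decomposition into an exact generator and adapt it to several
restrictions. The generator of~\cite{GPV21} fixes the number of edges,
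and the one of~\cite{GGP26} is asymptotically optimal for unconstrained
DAGs. None of these methods controls the width.

\subsection{Width Constraints}

Brightwell and Goodall~\cite{BG96} estimate, up to a polynomial
factor, the number of partial orders of each fixed width. Clifford and
Clifford~\cite{CC26} uniformly generate, in expected polynomial time,
the permutations whose longest increasing subsequence has a given
length. This is the analogous problem for the intersection of two
linear orders. Chen and Liu~\cite{CL26} approximate the probability
that a random subgraph of a given bipartite graph has a perfect
matching. Their constraint is related to ours, but the host graph is
fixed and the edges are independent. Here, the sum also runs over all
level structures, and the width and the number of edges are imposed
exactly.

\subsection{Borrowed Techniques}

Splitting vertices to express the width by cuts is standard in flow
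theory~\cite{FF62}. Cutting an order along a maximum antichain is the
idea of Perles's proof of Dilworth's theorem~\cite{Per63}. Joining two
graphs by arbitrary edges in one direction is the arrow product
of~\cite{PD19}, which goes back to Robinson. Lemma~\ref{lem:split} is
modeled on pulling triangulations~\cite{DRS10}, and the resulting
recursion resembles the depth-first decomposition of connected
graphs~\cite{GW79}. Lemma~\ref{lem:amplify} is a variant of Huber's
Bernoulli factories~\cite{Hub16,Hub17}. The removal of a tiny bias by
a rarely executed exhaustive computation follows~\cite{GLMP24}.

\section{Background}\label{sec:background}

\subsection{Directed Acyclic Graphs}

Let $\Dn$ be the set of DAGs on $V=\{1,\ldots,n\}$, with $n\ge2$, and
let $m(D)$ be the number of edges of $D$. The \emph{depth} of a vertex
is the largest number of vertices on a path ending at it. The vertices
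of depth $i$ form \emph{level} $i$. The \emph{length} is the number of
levels, and the \emph{shape} is the list of their sizes. The
\emph{mass}~\cite{CEH19} is the largest fraction of the vertices that
lies in a run of consecutive levels of size at least $2$. It is thus
unitary exactly when no level is a singleton.

A \emph{chain} is a set of vertices lying on one path. An
\emph{antichain} is a set in which no vertex reaches another, and the
\emph{width} is the largest size of an antichain. By Dilworth's
theorem~\cite{Dil50}, the width is also the least number of chains
that partition the vertices.

We write $\Omega(n,m,k,w,s)$ for the set of DAGs in $\Dn$ with $m$
edges, length $k$, width $w$, and at least $s$ vertices in every
level. The value $s=2$ imposes a unitary mass and $s=1$ imposes
nothing. A dot in place of $m$ means that the number of edges is free.

\subsection{Width and Closed Sets}

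A vertex $v$ has an \emph{in-port} $v^-$ and an \emph{out-port} $v^+$.
In a set $Q$ of ports, these two are \emph{paired} if both are
present. A \emph{network} on $Q$ is an acyclic directed graph on $Q$
with two sorts of arcs: a \emph{link} $v^-\to v^+$ for every pair, and
any number of \emph{edges}, each from an out-port to an in-port. We
identify $\Dn$ with the networks on all $2n$ ports of $V$, the edge
$(u,v)$ becoming $u^+\to v^-$.

For $K\subseteq Q$, put $\Kb=Q\setminus K$, and let $D[K]$ be the
network induced on $K$. The set $K$ is \emph{admissible} if no link
enters it from $\Kb$. It is \emph{closed} if no arc does. Unions and
intersections of closed sets are closed. Let $\outp(K)$ and $\inp(K)$
count the out-ports and in-ports of $K$, and put
\[
  \sigma(K)=\outp(K)-\inp(K).
\]
Any function $f$ on ports is extended to sets by summation, and
$\sigma$ is of this form. We write $\one_x$ for the indicator function
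of the port $x$.

\begin{lemma}\label{lem:cut}
  Let $K\subseteq Q$ be admissible and let $f:Q\to\mathbb{R}$.
  \begin{enumerate}
  \item[(a)] The networks in which $K$ is closed are in bijection with
    the triples made of a network on $K$, a network on $\Kb$, and an
    arbitrary subset of the $\outp(K)\,\inp(\Kb)$ possible edges from
    $K$ to $\Kb$.
  \item[(b)] Suppose $K$ is closed in $D$. It minimizes $f$ over the
    closed sets of $D$ if and only if $f(L)\ge f(K)$ for all $L$
    closed in $D[K]$, and $f(L)\ge0$ for all $L$ closed in $D[\Kb]$.
  \item[(c)] In a family of sets stable under union and intersection,
    the minimizers of $f$ are stable under both operations.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) No cycle can meet both sides, since no arc goes from $\Kb$ to
  $K$. (b) A closed set of $D[K]$ is closed in $D$, and so is the
  union of $K$ with a closed set of $D[\Kb]$. This gives necessity.
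  Conversely, if $L$ is closed in $D$, then $L\cap K$ and
  $L\setminus K$ are closed in their respective sides, and
  $f(L)=f(L\cap K)+f(L\setminus K)\ge f(K)$. (c) follows from
  $f(L\cup L')+f(L\cap L')=f(L)+f(L')$.
\end{proof}

\begin{lemma}\label{lem:width}
  For $D\in\Dn$, the minimum of $\sigma$ over the closed sets is
  $-\width(D)$.
\end{lemma}

\begin{proof}
  For a closed set $K$, let $A(K)=\{v\mid v^-\in K,\ v^+\notin K\}$,
  so that $\sigma(K)=-|A(K)|$. A path from $u$ to another vertex
  $v\in A(K)$ forces $u^+\in K$. Hence $A(K)$ is an antichain.
  Conversely, given an antichain $A$, the ports $v^-$ with $v\in A$
  and all the ports that reach them form a closed set $K$ with
  $A\subseteq A(K)$.
\end{proof}

To break ties, fix $\varepsilon=1/(2n+2)$ and put
$\lambda(K)=\sigma(K)-\varepsilon|K|$. All our port sets have at most
$2n+1$ elements, so $\lambda(K)\ne0$ whenever $K\ne\emptyset$. By
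Lemma~\ref{lem:cut}(c), a DAG $D$ has a largest closed set minimizing
$\sigma$. We call it the \emph{canonical cut} $K^*(D)$. It is the
unique closed set minimizing $\lambda$, and it can be found in
polynomial time by a minimum cut computation~\cite{Pic76}.

\subsection{Uniformity and Running Time}

Uniform always means exactly uniform over labeled DAGs. Algorithms use
fair random bits, and time counts bit operations. A choice with given
rational probabilities takes expected time polynomial in the size of
their description.

\section{Generation with a Prescribed Width}\label{sec:width}

\begin{theorem}\label{th:width}
  For all $n$, $m$ and $w$, the number of DAGs in $\Dn$ with $m$ edges
  and width $w$ can be computed deterministically in time polynomial
  in $n$. If it is not zero, one of these DAGs can be generated
  uniformly in expected time polynomial in $n$.
\end{theorem}

The canonical cut divides a DAG into two networks, each subject to
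exponentially many inequalities. We place both in a larger family,
whose members split in a unique way into smaller members of the same
family.

\subsection{Rooted Networks}

Given a port set $Q$ and a \emph{root} $r\in Q$, let $b$ be the
function that equals $\lambda$ on every port other than $r$ and
satisfies $b(Q)=0$. Thus $b(K)=\lambda(K)$ if $r\notin K$, and
$b(K)=-\lambda(\Kb)$ if $r\in K$. In particular,
\begin{equation}\label{eq:generic}
  b(K)\ne0\qquad\text{for }\emptyset\ne K\subsetneq Q.
\end{equation}
A network on $Q$ is \emph{good for $r$} if $b(K)\ge0$ for every closed
set $K$. Intuitively, $b$ describes supplies and demands that the
network must be able to route. The root is the only port with an
unusual supply, and the other ports determine this supply.

\begin{lemma}\label{lem:split}
  Let $x\to y$ be an arc of a network $D$, and let $r\in\{x,y\}$. Then
  $D$ is good for $r$ if and only if there is a closed set $K$ with
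  $x\in K$, $y\notin K$ and $b(K)>0$, such that $D[K]$ is good for $x$
  and $D[\Kb]$ is good for $y$. Such a set $K$ is unique.
\end{lemma}

\begin{proof}
  Call a closed set \emph{separating} if it contains $x$ but not $y$.
  Every other closed set contains both or neither. For a separating
  $K$, put $b'=b-b(K)(\one_x-\one_y)$. This function equals $\lambda$
  outside $\{x,y\}$, and $b'(K)=b'(\Kb)=0$. Its restrictions to $K$
  and $\Kb$ are therefore the functions associated with the roots $x$
  and $y$. By Lemma~\ref{lem:cut}(b), both sides are good exactly when
  $b'\ge0$ on all closed sets of $D$, that is, when
  \begin{equation}\label{eq:split}
    b(L)\ge b(K)\text{ for separating }L,\qquad
    b(L)\ge0\text{ for the other closed }L.
  \end{equation}
  If this holds and $b(K)>0$, then $D$ is good.

  Conversely, let $D$ be good. The port $x$ and the ports that reach
  it form a separating set, since $D$ is acyclic. A separating $K$
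  satisfies~\eqref{eq:split} exactly when it minimizes $b$ among the
  separating sets, and it has $b(K)>0$ by~\eqref{eq:generic}. If $K$
  and $K'$ are minimizers, so are $K\cup K'$ and $K\cap K'$. The
  symmetric difference of $K$ and $K'$ then has weight zero and does
  not contain $x$. It is empty by~\eqref{eq:generic}.
\end{proof}

Let $g(Q,r)$ be the sum of $z^{m(D)}$ over the networks on $Q$ that
are good for $r$, where links are not counted in $m(D)$. When $r$ is
unpaired, let $g(Q,r,X)$ be the same sum restricted to the networks in
which the set of neighbors of $r$ is $X$.

\begin{proposition}\label{prop:rec}
  Let $\sum_{K:\,x|y}$ denote a sum over the admissible sets $K$ with
  $x\in K$, $y\notin K$ and $b(K)>0$. If $r\in\{v^-,v^+\}$ is paired,
  then
  \begin{equation}\label{eq:R1}
    g(Q,r)=\sum_{K:\,v^-|v^+}g(K,v^-)\,g(\Kb,v^+)\,
    (1+z)^{\outp(K)\inp(\Kb)}.
  \end{equation}
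  If $r$ is unpaired, then
  \begin{equation}\label{eq:R2}
    g(Q,r)=\sum_Xg(Q,r,X),\qquad
    g(Q,r,\emptyset)=
    \begin{cases}1&\text{if }Q=\{r\},\\0&\text{otherwise.}\end{cases}
  \end{equation}
  If $r$ is an unpaired out-port, then for any fixed $y\in X$,
  \begin{equation}\label{eq:R3}
    g(Q,r,X)=\sum_{K:\,r|y}g(K,r,X\cap K)\,g(\Kb,y)\,
    z^{|X\setminus K|}(1+z)^{(\outp(K)-1)\inp(\Kb)}.
  \end{equation}
  If $r$ is an unpaired in-port, then for any fixed $x\in X$,
  \begin{equation}\label{eq:R4}
    g(Q,r,X)=\sum_{K:\,x|r}g(K,x)\,g(\Kb,r,X\setminus K)\,
    z^{|X\cap K|}(1+z)^{\outp(K)(\inp(\Kb)-1)}.
  \end{equation}
\end{proposition}

\begin{proof}
  If $r$ is isolated and $Q\ne\{r\}$, then $\{r\}$ and its complement
  are closed and have opposite non-zero weights. The network is not
  good, which gives~\eqref{eq:R2}. For the other equations, apply
  Lemma~\ref{lem:split} to the arc $v^-\to v^+$, $r\to y$ or $x\to r$,
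  and then Lemma~\ref{lem:cut}(a). In the last two cases, $X$ dictates
  the edges between $K$ and $\Kb$ that are incident to $r$. All the
  other edges from $K$ to $\Kb$ are free.
\end{proof}

\subsection{Recursive Generation}

Let $w\ge1$ and $i+w+j=n$. Take an admissible set $K$ that contains
both ports of $i$ vertices of $V$, only the in-port of $w$ vertices,
and no port of the other $j$. Let $r$ be a new unpaired out-port and
$r'$ a new unpaired in-port. With $X$ the set of all in-ports of $K$
and $X'$ the set of all out-ports of $\Kb$, put
\[
  g^-_{i,w}=z^{-(i+w)}g(K\cup\{r\},r,X),\qquad
  g^+_{j,w}=z^{-(j+w)}g(\Kb\cup\{r'\},r',X').
\]

\begin{proposition}\label{prop:top}
  One has
  \begin{equation}\label{eq:top}
    \sum_{D\in\Dn,\ \width(D)=w}z^{m(D)}
    =\sum_{i+j=n-w}\frac{n!}{i!\,w!\,j!}\,(1+z)^{ij}\,g^-_{i,w}\,g^+_{j,w}.
  \end{equation}
\end{proposition}

\begin{proof}
  By Lemma~\ref{lem:width}, $D$ has width $w$ exactly when its
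  canonical cut is a set $K$ as above. Fix such a set, closed in $D$.

  Join $r$ to every in-port of $D[K]$. All the out-ports of $K$ are
  paired, so the non-empty closed sets of the new network are the sets
  $L\cup\{r\}$ with $L$ closed in $D[K]$. Their weights are
  $\lambda(L)-\lambda(K)$. Likewise, join every out-port of $D[\Kb]$
  to $r'$. All the in-ports of $\Kb$ are paired, so the proper closed
  sets of this network are the closed sets $L$ of $D[\Kb]$. Their
  weights are $\lambda(L)$.

  By Lemma~\ref{lem:cut}(b), both networks are good exactly when $K$
  minimizes $\lambda$, that is, when $K=K^*(D)$.
  Lemma~\ref{lem:cut}(a) concludes, with $\outp(K)\inp(\Kb)=ij$.
\end{proof}

For example, with $n=4$, $w=2$ and $z=1$, the terms $i=2,1,0$ give
$6\cdot31+12\cdot2\cdot3+6\cdot8=306$. With the $192$, $44$ and $1$
DAGs of width $1$, $3$ and $4$, this accounts for all $543$ DAGs on
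four vertices.

\begin{algorithm}[ht]
  \KwData{A class $\mathcal C$, given as $(n,w)$, $(Q,r)$ or
    $(Q,r,X)$, that has an element with $m$ edges.}
  \KwResult{A uniform element of $\mathcal C$ with $m$ edges.}
  \lIf{$\mathcal C$ has a single port}{\KwRet{this port}}
  In the equation for $\mathcal C$, draw a set $K$ (or $X$, for
  Equation~\eqref{eq:R2}) proportionally to its contribution to the
  coefficient of $z^m$\;
  Draw a division of $m$ among the factors of this term,
  proportionally to the product of the corresponding coefficients\;
  Generate the sub-networks recursively, and draw the free edges
  uniformly among the sets of the chosen size\;
  \KwRet{their union and the edges dictated by $X$, without the two
    added roots if $\mathcal C=(n,w)$}\;
  \caption{$\textnormal{RandomElement}(\mathcal C,m)$}\label{algo:rec}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:width}]
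  By relabeling, $g(Q,r)$ and $g(Q,r,X)$ depend only on the nature of
  the root and on at most five integers: the numbers of pairs, of
  unpaired in-ports and of unpaired out-ports in $Q$, and the numbers
  of paired and unpaired ports in $X$. There are thus $O(n^5)$
  polynomials to compute. Each has degree $O(n^2)$ and coefficients of
  $O(n^2)$ bits.

  In a sum $\sum_{K:\,x|y}$, sort the vertices other than those of $x$
  and $y$ into \emph{kinds}, according to which of their ports are in
  $Q$ and in $X$. Put two sets $K$ in the same \emph{group} if, for
  each kind, they agree on the numbers of vertices with $0$, $1$ and
  $2$ ports in $K$. There are at most two kinds of pairs and three
  kinds of unpaired ports, hence $O(n^7)$ groups. Within a group,
  $b(K)$ and the summand are constant. The size of a group is a
  product of multinomial coefficients, and shuffling each kind yields
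  a uniform member. The sets $X$ in~\eqref{eq:R2} are grouped in the
  same way.

  Equations~\eqref{eq:R1}, \eqref{eq:R3} and~\eqref{eq:R4} strictly
  decrease the number of ports. The whole table, and
  then~\eqref{eq:top}, is thus obtained with $O(n^{12})$ operations on
  polynomials. Every equation comes from a bijection with a disjoint
  union of Cartesian products. By induction, the recursive
  method~\cite{NW78} of Algorithm~\ref{algo:rec} is therefore uniform.
  It makes $O(n)$ calls, each of which draws a group and then a member
  of this group.
\end{proof}

\subsection{DAGs of Small Length}

\begin{proposition}\label{prop:short}
  The size of $\Omega(n,m,k,w,s)$ can be computed in time $n^{O(k)}$.
  If it is not zero, a uniform element can be generated in expected
  time $n^{O(k)}$.
\end{proposition}

\begin{proof}
  Sum over the at most $n^k$ shapes. For each one, fix the level of
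  every vertex, at the cost of a multinomial factor. These levels are
  the depths exactly when all edges go upward and each vertex above
  level $1$ has a predecessor in the level just below. Give each port
  the level of its vertex, and give the added roots $r$ and $r'$ the
  levels $0$ and $k+1$.

  Allow only upward edges, and attach to each class a set $Y$ of
  in-ports that must receive an edge from the level just below.
  Initially, $Y$ holds the in-ports of levels $2$ to $k$. When cutting
  along $K$, sum also over the exact set $Y'\subseteq Y\setminus K$ of
  ports that receive such an edge from $K$. The two sides inherit
  $Y\cap K$ and $(Y\setminus K)\setminus Y'$. The constraints on the
  edges from $K$ to $\Kb$ bear on each in-port separately, so these
  edges are counted by a product of factors $z$, $1+z$ and
  $(1+z)^t-1$, or by zero. There are now $O(k)$ kinds of vertices, and
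  the preceding proof applies with $n^{O(k)}$ polynomials and groups.
\end{proof}

\section{Generation with a Prescribed Width, Length and Mass}
\label{sec:all}

The cuts of Section~\ref{sec:width} may cross every level, which
explains the exponent in Proposition~\ref{prop:short}. This section
cuts between levels instead, and enforces the width by rejection.

\begin{theorem}\label{th:all}
  Let $1\le k,w,s\le n$.
  \begin{enumerate}
  \item[(a)] Let $1\le m\le\binom n2$ and $\rho=n^2/m$. One can decide
    whether $\Omega(n,m,k,w,s)$ is empty, and otherwise generate a
    uniform element of it, in expected time $n^{O(\rho\log\rho)}$.
  \item[(b)] The same holds for $\Omega(n,\cdot,k,w,s)$ in expected
    time $n^{O(1)}$.
  \end{enumerate}
  The implied constants are absolute.
\end{theorem}

Write $\Omega$ for the set in question, and put $\rho=4$ in case~(b).
In case~(a) we assume $m\ge6n$. Otherwise $\rho>n/6$, and the at most
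$n^{2m}$ directed graphs with $m$ edges can all be examined in time
$n^{O(\rho)}$. We describe the generator here and complete the proof
in Appendix~\ref{app:exact}.

\subsection{Slices}

A \emph{marked DAG} is a pair $(D,K)$, where
$D\in\Omega(n,\cdot,k,w,s)$ and $K$ is a closed set with
$\sigma(K)=-w$. Give each vertex a \emph{color} $0$, $1$ or $2$, equal
to its number of ports outside $K$. The vertices of color $1$ form a
maximum antichain. A pair $(u,v)$ is \emph{compatible} if $u$ has
color $0$ or $v$ has color $2$. That $K$ is closed means that all
edges are compatible.

For a colored DAG $S$, let $n_1(S)$ be the number of vertices of color
$1$. Let $S^{01}$ and $S^{12}$ be the subgraphs induced by the colors
$\{0,1\}$ and $\{1,2\}$. The next definition describes runs of
consecutive levels, with $\alpha$ vertices of color $1$ before them
and $\beta$ after them.

\begin{definition}
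  Let $\alpha,\beta\ge0$ be integers. An $(\alpha,\beta)$-\emph{slice}
  is a colored DAG $S$ whose edges are compatible, whose levels all
  have at least $s$ vertices, and such that
  \[
    \alpha+n_1(S)+\beta=w,\qquad
    \width(S^{01})\le w-\alpha,\qquad \width(S^{12})\le w-\beta.
  \]
\end{definition}

The marked DAGs are exactly the $(0,0)$-slices of length $k$ on $V$.
Indeed, colors never decrease along a path, so the antichains of
$S^{01}$ and $S^{12}$ are antichains of $S$. Conversely, in a
$(0,0)$-slice, $S^{01}$ splits into $w$ chains ending at the vertices
of color $1$, and $S^{12}$ into $w$ chains starting at them.
Concatenation gives $w$ chains that cover $S$.

A pair $(u,v)$ is \emph{allowed} if it is compatible and $u$ is in a
lower level than $v$. Let $N(S)$ count the allowed pairs. For a
parameter $p\in(0,1]$, the \emph{weight} of $S$ is
\[
  \wt(S)=p^{m(S)}(1-p)^{N(S)-m(S)},\qquad\text{with }0^0=1.
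\]

\subsection{Gluing Two Slices}

A set of edges from a DAG $S_1$ to a DAG $S_2$ is \emph{stacking} if
it gives every vertex in the first level of $S_2$ a predecessor in the
last level of $S_1$. The levels of the union are then those of $S_1$,
followed by those of $S_2$. The point of the next lemma is that its
bound depends neither on $n$, nor on $w$, nor on the two slices.

\begin{lemma}\label{lem:glue}
  \begin{enumerate}
  \item[(a)] Cut an $(\alpha,\beta)$-slice $S$ between two consecutive
    levels, into a lower part $S_1$ and an upper part $S_2$. Then
    $S_1$ is an $(\alpha,\beta+n_1(S_2))$-slice, $S_2$ is an
    $(\alpha+n_1(S_1),\beta)$-slice, and the edges between them are
    stacking.
  \item[(b)] Conversely, take any disjoint slices $S_1$ and $S_2$ with
    such parameters. Add each compatible pair from $S_1$ to $S_2$
    independently with probability $p$, and suppose that the added
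    edges are stacking with probability $\pi>0$. Given that they are,
    the result is an $(\alpha,\beta)$-slice with probability at least
    $e^{-4/p}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Only the widths need an argument. A path between two vertices of
  one part stays in that part, which bounds the widths of $S_1^{01}$
  and $S_2^{12}$. Vertices of color $1$ have no predecessor in
  $S^{12}$. Adding those of $S_2$ to an antichain of $S_1^{12}$
  therefore gives an antichain of $S^{12}$. Hence
  $\width(S_1^{12})\le w-\beta-n_1(S_2)$. The bound for $S_2^{01}$ is
  symmetric.

  (b) Partition $S_1^{12}$ into $t\le w-\beta-n_1(S_2)$ chains, and
  $S_2^{12}$ into at most $w-\beta$ chains. Exactly $n_1(S_2)$ of the
  latter start with color $1$. The other $t'\le w-\beta-n_1(S_2)$
  start with color $2$. All pairs from the $t$ lower ends to these
  $t'$ starts are compatible. If the added edges contain a matching of
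  size $\min(t,t')$ between them, then the colors $1$ and $2$ are
  covered by $\max(t,t')+n_1(S_2)\le w-\beta$ chains.

  Match the vertices of the smaller side greedily, one after the
  other. With $q=1-p$, this succeeds with probability at least
  $\varphi=\prod_{i\ge1}(1-q^i)$. Since $1-q^j\ge jpq^j$,
  \[
    -\ln\varphi=\sum_{j\ge1}\frac{q^j}{j(1-q^j)}
    \le\frac1p\sum_{j\ge1}\frac1{j^2}\le\frac2p.
  \]
  A symmetric matching handles the colors $0$ and $1$. Harris's
  inequality~\cite{Har60} states that increasing events are positively
  correlated under a product measure. Both matching events and the
  stacking event are increasing, so all three hold with probability at
  least $\varphi^2\pi$.
\end{proof}

\subsection{Random Generation}\label{sec:generator}

The \emph{profile} $\gamma$ of a slice records its length, $\alpha$,
$\beta$ and $N$, and the number of vertices of each color in the whole
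slice, in its first level and in its last level. There are $n^{O(1)}$
profiles. Let $|\gamma|$ be the number of vertices, and let
$Z(\gamma)$ be the total weight of the slices of profile $\gamma$ on a
fixed vertex set.

For length $1$, $Z(\gamma)$ is an explicit multinomial coefficient or
zero. For length $\ell\ge2$, a \emph{split} of $\gamma$ is a pair of
profiles $(\gamma_1,\gamma_2)$, of lengths $\lceil\ell/2\rceil$ and
$\lfloor\ell/2\rfloor$, that combine into $\gamma$ as in
Lemma~\ref{lem:glue} and satisfy $Z(\gamma_1)Z(\gamma_2)\pi>0$. The
two profiles do determine the combined profile. They also determine
$\pi=\prod_v(1-(1-p)^{t_v})$, where $v$ runs over the first level of
$S_2$ and $t_v$ counts the vertices $u$ in the last level of $S_1$
with $(u,v)$ compatible. By Lemma~\ref{lem:glue}, $Z(\gamma)>0$
exactly when $\gamma$ has a split. The profiles with $Z(\gamma)=0$ can
thus be found in polynomial time, and we discard them.

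We do not compute $Z(\gamma)$. Instead, each profile receives a
\emph{scale} $R(\gamma)$, which is a power of two. It is
\emph{correct} if $2Z(\gamma)\le R(\gamma)\le16Z(\gamma)$. The aim is
a procedure $\Slice(\gamma)$ that returns each slice $S$ of profile
$\gamma$ with probability exactly $\wt(S)/R(\gamma)$, and fails
otherwise. This is immediate for length $1$. For larger lengths, put
\[
  R'(\gamma)=\sum_{\text{splits}}\binom{|\gamma|}{|\gamma_1|}
  R(\gamma_1)R(\gamma_2)\,\pi.
\]

\begin{algorithm}[ht]
  \KwData{A profile $\gamma$ of length at least $2$, and a set of
    $|\gamma|$ vertices.}
  \KwResult{A slice of profile $\gamma$, or a failure.}
  Draw a split $(\gamma_1,\gamma_2)$ proportionally to its term in
  $R'(\gamma)$\;
  Choose uniformly the $|\gamma_1|$ vertices of the lower part\;
  $S_1\leftarrow\Slice(\gamma_1)$ and $S_2\leftarrow\Slice(\gamma_2)$;
  fail if either call fails\;
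  For each vertex of $S_2$, draw its compatible predecessors in $S_1$
  with probability $p$, and redraw them if they violate the stacking
  condition\;
  \KwRet{the union if it satisfies the two width bounds; otherwise
    fail}\;
  \caption{$\Glue(\gamma)$}\label{algo:glue}
\end{algorithm}

Suppose the aim is met, with correct scales, for all shorter profiles.
The weight of a slice is the product of the weights of its halves and
of the probability of the edges between them. By
Lemma~\ref{lem:glue}(a), Algorithm~\ref{algo:glue} thus returns each
slice $S$ with probability $\wt(S)/R'(\gamma)$. By
Lemma~\ref{lem:glue}(b), its success probability is
\begin{equation}\label{eq:theta}
  \theta=Z(\gamma)/R'(\gamma)\ge e^{-4/p}/256.
\end{equation}
Failures must not accumulate over the recursion. We therefore define
$\Slice(\gamma)$ by multiplying all the output probabilities of
$\Glue(\gamma)$ by the known factor $R'(\gamma)/R(\gamma)$.
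Appendix~\ref{app:exact} does this exactly, with $2^{O(1/p)}$ calls on
average, and finds the scales. As the recursion has depth
$\lceil\log_2k\rceil$, the cost is polynomial for fixed $p$.

A profile is \emph{complete} if it has $n$ vertices, length $k$ and
$\alpha=\beta=0$, and if $N\ge m$ in case~(a). For such a profile, use
$p=m/N$ and $\omega=p^m(1-p)^{N-m}$ in case~(a), and use $p=1/2$ and
$\omega=2^{-N}$ in case~(b). Each value of $p$ has its own table of
scales, and $1/p\le\rho/2$ always holds. Put
\[
  \Gamma=\sum_{\gamma\text{ complete}}R(\gamma)/\omega(\gamma).
\]
A \emph{trial} draws a complete profile proportionally to its term in
$\Gamma$ and calls $\Slice$. If the call returns $(D,K)$, the trial
outputs $D$ provided that $K=K^*(D)$ and, in case~(a), that $m(D)=m$.

\begin{proposition}\label{prop:trial}
  The set $\Omega$ is non-empty exactly when some complete profile has
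  $Z(\gamma)>0$. If this holds and all scales are correct, a trial
  outputs each element of $\Omega$ with probability $1/\Gamma$, and
  $\Gamma\le n^{O(\rho\log\rho)}|\Omega|$.
\end{proposition}

The proof, in Appendix~\ref{app:frames}, bounds the losses caused by
the last two tests.

\section{Conclusion}

This work makes the width available as a parameter of uniform task
graph generation. First, the DAGs with a given size, number of edges
and width are counted in polynomial time and generated in expected
polynomial time, at every density. Second, any length and a unitary
mass can be imposed as well. The expected time remains polynomial when
the density is bounded below, when the length is bounded, or when the
number of edges is free.

The sparse case with unbounded length is still open. Cuts along
antichains need too much information about the levels, and our bound
for gluing levels deteriorates as $p$ decreases. Prescribing the
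number of edges of the transitive reduction seems to need other ideas,
because this number is not monotone under the addition of edges.

Finally, the exponents are large and the algorithms have not been
implemented. We also make no claim about the difficulty of scheduling
the generated instances. Finding the parameters that best separate
heuristics is a natural use of these generators.

\begin{thebibliography}{GLMP24}

\bibitem[BG96]{BG96} G.~Brightwell and S.~Goodall. The number of
  partial orders of fixed width. \emph{Order}, 13, 1996.

\bibitem[CC26]{CC26} P.~Clifford and R.~Clifford. Exact sampling of
  permutations with a fixed longest increasing subsequence.
  arXiv:2606.02263, 2026.

\bibitem[CEH19]{CEH19} L.-C.~Canon, M.~El~Sayah, and P.-C.~Héam. A
  comparison of random task graph generation methods for scheduling
  problems. arXiv:1902.05808, 2019.

\bibitem[CL26]{CL26} X.~Chen and K.~Liu. An FPRAS for counting common
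  bases of two matroids. arXiv:2610.06724, 2026.

\bibitem[Dil50]{Dil50} R.~P.~Dilworth. A decomposition theorem for
  partially ordered sets. \emph{Annals of Mathematics}, 51, 1950.

\bibitem[DRS10]{DRS10} J.~A.~De~Loera, J.~Rambau, and F.~Santos.
  \emph{Triangulations}. Springer, 2010.

\bibitem[FF62]{FF62} L.~R.~Ford and D.~R.~Fulkerson. \emph{Flows in
    Networks}. Princeton University Press, 1962.

\bibitem[Ges96]{Ges96} I.~M.~Gessel. Counting acyclic digraphs by
  sources and sinks. \emph{Discrete Mathematics}, 160, 1996.

\bibitem[GGP26]{GGP26} W.~Gabryelski, Z.~Gołębiewski, and M.~Pépin.
  Boltzmann sampling and optimal exact-size sampling for directed
  acyclic graphs. arXiv:2602.08471, 2026.

\bibitem[GLMP24]{GLMP24} A.~Göbel, J.~Liu, P.~Manurangsi, and
  M.~Pappik. Perfect sampling from rapidly mixing Markov chains.
  arXiv:2410.00882, 2024.

\bibitem[GPV21]{GPV21} A.~Genitrini, M.~Pépin, and A.~Viola.
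  Unlabelled ordered DAGs and labelled DAGs: constructive enumeration
  and uniform random sampling. In \emph{LAGOS}, 2021.

\bibitem[GW79]{GW79} I.~Gessel and D.-L.~Wang. Depth-first search as a
  combinatorial correspondence. \emph{Journal of Combinatorial Theory,
    Series A}, 26, 1979.

\bibitem[Har60]{Har60} T.~E.~Harris. A lower bound for the critical
  probability in a certain percolation process. \emph{Proceedings of
    the Cambridge Philosophical Society}, 56, 1960.

\bibitem[Hub16]{Hub16} M.~Huber. Nearly optimal Bernoulli factories
  for linear functions. \emph{Combinatorics, Probability and
    Computing}, 25, 2016.

\bibitem[Hub17]{Hub17} M.~Huber. Optimal linear Bernoulli factories
  for small mean problems. \emph{Methodology and Computing in Applied
    Probability}, 19, 2017.

\bibitem[KM15]{KM15} J.~Kuipers and G.~Moffa. Uniform random
  generation of large acyclic digraphs. \emph{Statistics and
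    Computing}, 25, 2015.

\bibitem[MDB01]{MDB01} G.~Melançon, I.~Dutour, and M.~Bousquet-Mélou.
  Random generation of directed acyclic graphs. \emph{Electronic Notes
    in Discrete Mathematics}, 10, 2001.

\bibitem[NW78]{NW78} A.~Nijenhuis and H.~S.~Wilf. \emph{Combinatorial
    Algorithms}. Academic Press, 2nd edition, 1978.

\bibitem[PD19]{PD19} É.~de~Panafieu and S.~Dovgal. Symbolic method and
  directed graph enumeration. In \emph{Eurocomb}, 2019.

\bibitem[Per63]{Per63} M.~A.~Perles. A proof of Dilworth's
  decomposition theorem for partially ordered sets. \emph{Israel
    Journal of Mathematics}, 1, 1963.

\bibitem[Pic76]{Pic76} J.-C.~Picard. Maximal closure of a graph and
  applications to combinatorial problems. \emph{Management Science},
  22, 1976.

\bibitem[Rob73]{Rob73} R.~W.~Robinson. Counting labeled acyclic
  digraphs. In \emph{New Directions in the Theory of Graphs}. Academic
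  Press, 1973.

\bibitem[Sta73]{Sta73} R.~P.~Stanley. Acyclic orientations of graphs.
  \emph{Discrete Mathematics}, 5, 1973.

\end{thebibliography}

\appendix

\section{Probabilistic Properties of Marked DAGs}\label{app:frames}

A \emph{frame} $\tau=(d,K)$ consists of a map $d:V\to\{1,\ldots,k\}$
that takes each value at least $s$ times, and of an admissible set $K$
with $\sigma(K)=-w$. Taking $d$ for the levels, it defines colors and
a number $N$ of allowed pairs. Under $\Prob_\tau$, each allowed pair
is an edge of $D$ independently with probability $p$. Let $M=m(D)$,
and let $a$ be the vertex of color $1$ with the smallest value of $d$,
ties being broken by label. A \emph{tight} set is a closed set $L$ of
$D[\Kb]$ with $\sigma(L)=0$. We use three events.
\begin{itemize}
\item $\Lambda$: each $v$ with $d(v)\ge2$ has a predecessor $u$ with
  $d(u)=d(v)-1$. Equivalently, $d$ is the depth.
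\item $H$: the width of $D$ is $w$. Equivalently, $K$ minimizes
  $\sigma$.
\item $G$: both $\Lambda$ and $H$ hold, and every non-empty tight set
  contains $a^+$.
\end{itemize}
Adding an allowed edge keeps $K$ closed and creates no new closed set,
so these events are increasing. The marked DAGs with frame $\tau$ are
the outcomes in $\Lambda\cap H$, and their weights are their
probabilities.

A DAG may have exponentially many maximum antichains. The event $G$
retains at most $n$ of them.

\begin{lemma}\label{lem:few}
  A DAG is an outcome in $G$ for at most $n$ frames.
\end{lemma}

\begin{proof}
  The DAG determines $d$, so it suffices to show that $a$ determines
  $K$. Let $K'$ be any closed set that minimizes $\sigma$ and misses
  $a^+$. Then $K\cup K'$ is a minimizer, so $K'\setminus K$ is tight.
  It misses $a^+$ and is therefore empty. Hence $K$ is the largest
  minimizer that misses $a^+$.
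\end{proof}

\begin{lemma}\label{lem:G}
  With $J=1+\lceil6\ln(n)/p\rceil$, one has
  $\Prob_\tau(G)\ge\frac{p^J}{2n}\Prob_\tau(\Lambda\cap H)$.
\end{lemma}

\begin{proof}
  Call a \emph{pattern} a choice of distinct vertices
  $u_1,\ldots,u_J\ne a$ of color $1$ and distinct vertices
  $v_1,\ldots,v_J$ of color $2$, such that $d(u_i)<d(v_i)$ for all $i$
  and no $(u_i,v_j)$ with $i\ne j$ is an edge. For $i\ne j$, at least
  one of $(u_i,v_j)$ and $(u_j,v_i)$ is allowed. A pattern thus exists
  with probability at most
  $n^{2J}e^{-pJ(J-1)/2}\le n^{-J}\le\frac12$. The event $F$ that there
  is no pattern is increasing, so Harris's inequality gives
  $\Prob_\tau(\Lambda\cap H\cap F)\ge\frac12\Prob_\tau(\Lambda\cap H)$.

  For $v\in V$, let $D_v$ be obtained from $D$ by deleting all edges
  leaving $a$ except $(a,v)$. Let $H_v$ be the event that $D_v$ has
  width $w$ and that either $v=a$ or $(a,v)$ is an edge. Under $H$,
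  $w$ paths cover $D$. Each contains at most one of the $w$ vertices
  of color $1$, so only one of them visits $a$. Hence some $H_v$
  holds, and we can fix $v$ with
  \[
    \Prob_\tau(\Lambda\cap H_v\cap F)\ge
    \frac1{2n}\Prob_\tau(\Lambda\cap H).
  \]

  The graph $D_v$ determines $H_v$ and $F$. Condition on a value of
  $D_v$ for which both hold. By Lemma~\ref{lem:cut}(b) and~(c),
  $\sigma$ is non-negative on the closed sets of $D_v[\Kb]$, and the
  minimal non-empty tight sets of $D_v$ are pairwise disjoint. Let
  $L_1,\ldots,L_t$ be those that miss $a^+$. In $L_i$, choose an
  in-port $v_i^-$ with the smallest value of $d$. It has a predecessor
  $u_i^+$, since otherwise $\{v_i^-\}$ would be closed in $D_v[\Kb]$
  with $\sigma=-1$, and this predecessor lies in $L_i$. The vertex
  $u_i$ has color $1$, since otherwise $u_i^-$ would be a lower
  in-port of $L_i$. As the $L_i$ are closed and disjoint, no
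  $(u_i,v_j)$ with $i\ne j$ is an edge. Thus $t<J$, by $F$.

  Each pair $(a,v_i)$ is allowed, because $d(a)\le d(u_i)<d(v_i)$.
  Moreover $v_i\ne v$: if $v\ne a$, the edge $(a,v)$ forces $a^+$ into
  every closed set that contains $v^-$. The pairs $(a,v_i)$ are thus
  unaffected by the conditioning. By Harris's inequality, they are all
  edges and $\Lambda$ holds with conditional probability at least
  $p^J\,\Prob_\tau(\Lambda\mid D_v)$.

  In this case $G$ holds. Indeed, $H_v$ implies $H$. A non-empty tight
  set of $D$ is tight in $D_v$, so it contains $a^+$ or some $L_i$. If
  it contains $L_i$, the edge $(a,v_i)$ forces it to contain $a^+$ as
  well. Averaging over $D_v$ gives the result.
\end{proof}

\begin{lemma}\label{lem:local}
  If $6n\le m\le N$ and $p=m/N$, then
  $\Prob_\tau(G,\,M=m)\ge\Prob_\tau(G)/\bigl(n^2(1+e^{36\rho})\bigr)$.
\end{lemma}

\begin{proof}
  We first show that every outcome in $G$ contains an outcome in $G$
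  with at most $3n$ edges. Let $f$ be non-negative on the closed sets
  of a directed graph on $Q$. Consider the cone generated by the
  vectors $\one_x$ for $x\in Q$ and $\one_x-\one_y$ for the arcs
  $x\to y$. A vector $\xi$ of the dual cone is non-negative and its
  sets $\{\xi>t\}$ are closed, so
  $\langle f,\xi\rangle=\int_0^\infty f(\{\xi>t\})\,dt\ge0$. By
  Farkas's lemma, $f$ lies in the cone. By Carathéodory's theorem, it
  is a non-negative combination of at most $|Q|$ generators. Then $f$
  is non-negative on the closed sets of any graph that keeps the
  corresponding arcs.

  Apply this to $f=-\sigma$ on the reversal of $D[K]$, and to
  $f=\lambda+(1-\varepsilon)\one_{a^+}$ on $D[\Kb]$. The second
  function is non-negative on a non-empty set $L$ exactly when
  $\sigma(L)\ge1$, or when $\sigma(L)=0$ and $a^+\in L$. By
  Lemma~\ref{lem:cut}(b), at most $2n$ edges thus certify $H$ and the
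  condition on tight sets. At most $n$ more certify $\Lambda$.

  Let $h(j)$ be the fraction of the $j$-element sets of allowed pairs
  that lie in $G$. This function is non-decreasing. Deleting a uniform
  edge from a uniform $j$-element set gives, for $j>m$,
  \[
    h(j-1)\ge(1-3n/j)\,h(j)\ge e^{-t}h(j),\qquad t=6n/m\le1.
  \]
  Since $M$ is binomial with mean $m$,
  \[
    \Prob_\tau(G)=\Expect\,h(M)
    \le h(m)\bigl(1+\Expect\,e^{t(M-m)}\bigr)
    \le h(m)\bigl(1+e^{m(e^t-1-t)}\bigr)
    \le h(m)\bigl(1+e^{mt^2}\bigr).
  \]
  Here $mt^2=36\rho$. Finally, $m$ is a mode of $M$, so
  $\Prob_\tau(M=m)\ge1/(N+1)\ge n^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trial}]
  For $D\in\Omega$, the marked DAG $(D,K^*(D))$ has a complete profile
  $\gamma$ and weight $\omega(\gamma)>0$. With correct scales, a trial
  outputs $D$ with probability
  $\frac{R(\gamma)}{\omega(\gamma)\Gamma}\cdot
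  \frac{\omega(\gamma)}{R(\gamma)}=\frac1\Gamma$.

  In case~(a), sum over the frames with $N\ge m$, each with its own
  $p$ and $\omega$. Since $1/p\le\rho/2$, one has
  $p^{-J}\le n^{O(\rho\log\rho)}$. Lemmas~\ref{lem:G}
  and~\ref{lem:local} then give
  \[
    \sum_{\gamma\text{ complete}}\frac{Z(\gamma)}{\omega(\gamma)}
    =\sum_\tau\frac{\Prob_\tau(\Lambda\cap H)}{\omega(\tau)}
    \le n^{O(\rho\log\rho)}
    \sum_\tau\frac{\Prob_\tau(G,\,M=m)}{\omega(\tau)}.
  \]
  The last sum counts the pairs $(D,\tau)$ such that $D\in\Omega$ is
  an outcome in $G$. It is at most $n|\Omega|$ by Lemma~\ref{lem:few}.
  This proves the criterion for emptiness and, as $R\le16Z$, the bound
  on $\Gamma$. Case~(b) is the same, without the condition $M=m$ and
  without Lemma~\ref{lem:local}.
\end{proof}

\section{Exactness of the Generator}\label{app:exact}

It remains to construct $\Slice$, to choose the scales, and to remove
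the effect of an incorrect choice.

\begin{lemma}\label{lem:amplify}
  Let $c>0$ be rational, and let $\mathcal A$ be a procedure that
  returns an object with unknown probability $\theta$ and fails
  otherwise. There is a procedure that fails or returns an output of
  $\mathcal A$, with $O(1+c)$ calls and random choices on average for
  every $\theta$. If $c\theta\le\frac12$, it returns each object with
  exactly $c$ times the probability that $\mathcal A$ does.
\end{lemma}

\begin{proof}
  Put $c_j=c(2-2^{-j})$ and $y_j=c_j\theta$. A counter starts at $1$
  and evolves in stages $j=0,1,\ldots$ One move of stage $j$ repeats
  the following until the counter changes. With probability
  $1/(1+c_j)$, increase it by one. Otherwise call $\mathcal A$, and
  decrease it by one if the call succeeds. A move takes at most $1+2c$
  repetitions on average, and goes down with probability
  $y_j/(1+y_j)$.

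  Stage $j$ ends when the counter reaches $0$ or $I=4^{j+1}$. At $0$,
  return the first object produced by $\mathcal A$. At $I$, continue
  to the next stage with probability $(c_j/c_{j+1})^I$, and fail
  otherwise. This probability is at most
  $(1-2^{-j-2})^I\le\exp(-2^j)$. A walk with any fixed bias reaches
  $0$ or $I$ in at most $I^2$ moves on average. The expected total
  number of moves is therefore bounded by a constant.

  Suppose $c\theta\le\frac12$, so that all $y_j\le1$. Give the value
  $y_j^i$ to the counter $i$ in stage $j$, and the value $0$ to a
  failure. Moves and changes of stage both preserve the expected
  value. By optional stopping, the procedure succeeds with probability
  $y_0=c\theta$. Given the pattern of successful calls, the returned
  object has the distribution of a successful output of $\mathcal A$.
\end{proof}

The procedure $\Slice(\gamma)$ applies this lemma to $\Glue(\gamma)$
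with $c=R'(\gamma)/R(\gamma)$. When the scales of $\gamma$ and of all
shorter profiles are correct, $c\theta=Z(\gamma)/R(\gamma)\le\frac12$.
By induction, each slice $S$ is then returned with probability
$\wt(S)/R(\gamma)$, as required in Section~\ref{sec:generator}.

\begin{lemma}\label{lem:calibrate}
  Let $2^{-n^{O(1)}}\le\delta\le\frac12$. A randomized calibration
  chooses all the scales in expected time $n^{O(\rho)}$, and they are
  all correct with probability at least $1-\delta$. Whatever scales it
  chooses, a trial takes expected time $n^{O(\rho)}$ and outputs only
  elements of $\Omega$.
\end{lemma}

\begin{proof}
  For each of the at most $n^2$ values of $p$, treat the profiles in a
  fixed order of non-decreasing length. For length $1$, $Z$ is known.
  For a longer profile, put $\theta_0=2^{-\lceil3\rho\rceil-8}$ and
  run $\Glue(\gamma)$ independently $t$ times. Let $\hat\theta$ be the
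  maximum of $\theta_0$ and the observed frequency of success. Let
  $R(\gamma)$ be the power of two in
  $[4\hat\theta R'(\gamma),8\hat\theta R'(\gamma))$.

  If the earlier scales are correct, then $\theta\ge\theta_0$
  by~\eqref{eq:theta}. Chernoff's bound gives
  $\theta/2\le\hat\theta\le2\theta$, and hence a correct scale, except
  with probability $2e^{-t\theta_0/8}$ at most. By a union bound,
  $t=2^{O(\rho)}\log(n/\delta)$ suffices.

  In all cases $c\le1/(4\theta_0)$. Let $T(\ell)$ bound the expected
  time of $\Slice$ for lengths up to $\ell$. Wald's identity gives
  \[
    T(\ell)\le2^{O(\rho)}\bigl(2T(\lceil\ell/2\rceil)+n^{O(1)}\bigr),
  \]
  so $T(k)\le n^{O(\rho)}$. All numbers have polynomially many bits,
  since each of the $\lceil\log_2k\rceil$ steps of the recursion at
  most doubles $|\log_2R|$ and adds $n^{O(1)}$ to it. Finally, $\Glue$
  tests the width bounds, so its outputs are valid for any scales.
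\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
  Proposition~\ref{prop:trial} decides emptiness, so assume
  $\Omega\ne\emptyset$. A \emph{round} is a fresh calibration followed
  by one trial. It outputs $D\in\Omega$ with probability $\nu+e(D)$.
  The term $\nu$ comes from the correct calibrations. It does not
  depend on $D$, and $\nu|\Omega|\ge n^{-O(\rho\log\rho)}$. The term
  $e(D)\in[0,\delta]$ comes from the incorrect calibrations.

  We can flip, slowly, a coin with probability $e(D)/\delta$ of heads.
  Compute every $Z(\gamma)$ by exhaustive enumeration. Call a
  \emph{faulty prefix} a sequence of correct scales followed by one
  incorrect scale, in the order of the calibration. After correct
  scales, $\theta=Z/R'$ is a known rational number, and the next scale
  is a function of a binomial variable with parameters $t$ and
  $\theta$. Each profile has at most four correct scales. All faulty
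  prefixes can thus be listed with their exact probabilities, whose
  sum is at most $\delta$. Select one with its probability divided by
  $\delta$, and answer tails if none is selected. This takes expected
  time $O(2^{n^C}t^C)$ for an absolute constant $C$ that does not
  depend on $\delta$. Then finish the round from the selected prefix,
  and answer heads if it outputs $D$.

  Fix $\delta=2^{-n^C-n^2}$, and define $\eta$ by
  $\eta\,2^{-n^2}=(1-\eta)\delta$. Repeat the following until a DAG is
  output. With probability $1-\eta$, run a round. With probability
  $\eta$, draw one of the $2^{n^2}$ directed graphs $D$ on $V$
  uniformly, and output it if $D\in\Omega$ and its coin shows tails.
  An iteration outputs $D\in\Omega$ with probability
  \[
    (1-\eta)\bigl(\nu+e(D)\bigr)
    +\eta\,2^{-n^2}\Bigl(1-\frac{e(D)}\delta\Bigr)
    =(1-\eta)(\nu+\delta).
  \]
  This does not depend on $D$, so the generator is uniform. Since
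  $\eta\le2^{-n^C}$ and $t\le2^{O(\rho)}n^{O(1)}$, an iteration takes
  expected time $n^{O(\rho)}$. The expected number of iterations is at
  most $2/(\nu|\Omega|)\le n^{O(\rho\log\rho)}$. In case~(b), $\rho=4$
  and both bounds are polynomial.
\end{proof}

\end{document}
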